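# Cyclic Causal Discovery with Three Parents per Variable is NP-Hard under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Richardson's CCD algorithm recovers the d-separation equivalence class of a faithful linear feedback model, without latent variables, in polynomial time when each variable has boundedly many parents *and children*. For acyclic models a bound on parents is enough. I show that with feedback it is not. Given the exact covariance matrix of a faithful, stable model with at most three parents per variable, it is NP-hard under randomized reductions to decide whether one specified edge appears in CCD's output. This holds even when all but two variables have bounded degree.

The number three is best possible among faithful models in which no total effect cancels, and the hard models are of this kind. For such models with two parents per variable I give a polynomial time algorithm that works from the exact covariance matrix. No algorithm confined to independence tests can match it: with two parents per variable, $2^{\Omega(n^{1/4})}$ tests are needed on $n$ variables in the worst case.

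## §1 Linear Feedback Models

### §1.1 Equations

A *linear structural equation model* (SEM) on a set $\mathbf V$ of $n$ variables is a system $X=\Lambda X+\varepsilon$. Here $\Lambda$ has zero diagonal, $I-\Lambda$ is invertible, and the errors are independent normal variables with positive variances. Its graph has an edge $x\to y$ when $\Lambda_{yx}\ne0$, and may contain cycles. The *in-degree* of a graph is the largest number of parents of any vertex. The *total effect* of $y$ on $x$ is $((I-\Lambda)^{-1})_{xy}$, a positive multiple of $\mathrm{Cov}(\varepsilon_y,x)$.

After scaling, the equation for $y$ says that a linear form in the variables equals an error of variance one. I call this *the form of* $y$. If $\Sigma$ is the covariance matrix, then $K=\Sigma^{-1}$ is the matrix of the sum of the squares of the forms. So two SEMs whose forms have the same sum of squares have the same distribution.

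The partial correlation $\rho_{uv.\mathbf S}$ vanishes exactly when the minor of $K$ with rows $\{u\}\cup\mathbf T$ and columns $\{v\}\cup\mathbf T$ vanishes, where $\mathbf T=\mathbf V\setminus(\mathbf S\cup\{u,v\})$.

### §1.2 Graphs and d-separation

Each vertex counts as its own ancestor and descendant. I write An and De for sets of ancestors and descendants. A set is *ancestral* if it contains the parents of its members.

**Definition: Moral Graph**

The *family* of a vertex consists of the vertex and its parents. For ancestral $\mathbf N$, the *moral graph* $M(\mathbf N)$ is the undirected graph on $\mathbf N$ joining two vertices when both lie in the family of some member of $\mathbf N$.

Two known results will be used throughout. Both hold for cyclic graphs.

**Theorem** (Lauritzen *et al.* 1990; Spirtes 1995): $u$ and $v$ are d-separated given $\mathbf S$ if and only if $\mathbf S$ separates them in $M(\mathrm{An}(\{u,v\}\cup\mathbf S))$.

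**Theorem** (Spirtes 1995; see also Koster 1996): $u$ and $v$ are d-separated given $\mathbf S$ in $\mathcal G$ if and only if $\rho_{uv.\mathbf S}=0$ in every linear SEM with graph $\mathcal G$.

Graphs with the same d-separations are *equivalent*. Two vertices are *p-adjacent* if no set d-separates them.

## §2 Discovery

### §2.1 The Problem

The CCD algorithm (Richardson 1996a) consults a d-separation oracle and returns a *partial ancestral graph* (PAG). Its edges are the p-adjacencies, and its marks record ancestral relations shared by all equivalent graphs. Inequivalent graphs receive different PAGs. If each vertex has at most $r$ parents and children together, CCD makes $O(n^{r^2+4})$ queries.

A bound on children excludes any model in which one variable, such as a price, enters many equations. Without feedback no such bound is needed. Two non-adjacent vertices of an acyclic graph are d-separated by the parents of one of them, so $O(n^{d+2})$ queries suffice at in-degree $d$. I ask whether Richardson's guarantee extends in the same way, either by better queries or by reading $\Sigma$ directly.

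### §2.2 The Assumptions

**Faithfulness:** $\rho_{uv.\mathbf S}=0$ only if $u$ and $v$ are d-separated given $\mathbf S$.

**No Cancelling Effects:** The total effect of a variable on each of its descendants is non-zero.

For any graph, both hold for almost all parameter values. In an acyclic model the first implies the second, because $\mathrm{Cov}(\varepsilon_y,x)$ is then the partial covariance of $y$ and $x$ given the parents of $y$. Richardson assumes only the first. My hard models satisfy both, and my algorithm uses both.

### §2.3 Earlier Work

Chickering, Heckerman and Meek (2004) proved that finding a minimal Bayesian network is NP-hard with three parents per variable. Their distributions involve hidden variables and are not faithful to a network on the observed ones. Claassen, Mooij and Heskes (2013) showed that faithful acyclic discovery is polynomial at bounded degree, even with hidden variables.

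For acyclic graphs, Franquesa Monés, Zhang and Uhler (2026) give bounds of $2^{\Omega(s)}$ and $n^{O(s)}$ queries, where $s$ is the size of the largest undirected clique in the essential graph. As $s\le d+1$, these bounds are polynomial at fixed in-degree.

For cyclic graphs, Claassen and Mooij (2023) accelerate the construction of a PAG when the graph is already known. Mooij and Claassen (2020) treat σ-separation, which omits some independencies of linear models. I know of no published hardness result for faithful linear feedback models of bounded in-degree.

## §3 Lower Bounds

### §3.1 Three Parents per Variable

**Theorem 1 (Hardness)**

There is a randomized polynomial time algorithm that takes a 3-CNF formula $\varphi$, with $N$ variables and clauses in all, and returns a rational matrix $\Sigma$ on $n=O(N)$ variables, two of which are named $A$ and $B$. If $\varphi$ has at most one satisfying assignment, then with probability $1-2^{-\Omega(n)}$, $\Sigma$ is the covariance matrix of a linear SEM such that:

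(i) it is faithful and has no cancelling effects;

(ii) its in-degree is at most three, and the degrees of vertices other than $A$ and $B$ are bounded by an absolute constant;

(iii) the absolute values in each row of $\Lambda$ sum to at most $1/3$, and all error variances lie in $[1/2,2]$;

(iv) $A$ and $B$ are p-adjacent if and only if $\varphi$ is unsatisfiable.

By (iii) the feedback is stable, and the covariance matrix is that of a system with weak couplings.

**Corollary**

Suppose the input is the exact covariance matrix of an SEM satisfying (i)–(iii). Consider the tasks of deciding (a) whether two given variables are p-adjacent, and (b) whether a given unshielded triple is a collider in CCD's output. Neither has a polynomial time algorithm unless NP = RP. Under the randomized Exponential Time Hypothesis, neither can be done in time $2^{o(n)}$ times a polynomial in the input length.

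Trying every conditioning set takes time $2^n$ times a polynomial. So under that hypothesis exhaustive search is optimal up to the constant in the exponent.

### §3.2 Outline of the Construction

It is easy to hide a hard problem in an accidental cancellation, but the resulting model is unfaithful. The difficulty is to make the cancellation structural in some other sparse model of the same distribution.

The construction uses the direction of a feedback loop as a Boolean variable. It starts from an SEM $\mathcal L_0$ in which a partial correlation between $A$ and $B$ cancels exactly when the directions can be chosen to solve an exact cover problem. If they cannot, $\mathcal L_0$ is faithful. If they can, the forms can be rotated into a second SEM of in-degree three whose graph entails the cancellation.

The reversibility of cycles goes back to Richardson (1996b). Rotations between cyclic models were studied by Ghassami *et al.* (2020).

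### §3.3 Two Parents per Variable

**Theorem 2 (Oracle Lower Bound)**

Suppose an algorithm sees the graph only through a d-separation oracle, and identifies the equivalence class of every graph of in-degree two with probability at least $2/3$. Then it makes $2^{\Omega(n^{1/4})}$ queries in the worst case.

At in-degree one there are no colliders, so the class is determined by the skeleton and $O(n^2)$ queries suffice.

## §4 Discovery from the Covariance Matrix

CCD has two expensive steps, its ¶A and ¶D. Each solves instances of the following problem.

**Separator Problem:** Given $u$, $v$ and $\mathbf R\subseteq\mathbf V\setminus\{u,v\}$, find an inclusion-minimal set among the supersets of $\mathbf R$ that d-separate $u$ and $v$, or report that there is none.

Richardson's proofs (1996a, §5) use only the minimality of the sets found, and his other steps take polynomial time. So polynomially many solutions of the Separator Problem yield a correct PAG that determines the equivalence class.

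**Theorem 3 (Upper Bounds)**

Fix $d$. Let $\Sigma$ be the exact rational covariance matrix of a faithful linear SEM with no cancelling effects and in-degree at most $d$. The Separator Problem can be solved:

(a) in polynomial time if $d=2$;

(b) in polynomial time if no two vertices have more than $r$ common children, for fixed $r$;

(c) in time polynomial in the input length and $1/\eta$, given $\eta>0$ such that the eigenvalues of $\Sigma$ lie in $[\eta,1]$ and every non-zero partial correlation between two vertices with at least two common children has absolute value at least $\eta$.

Each part limits any strengthening of Theorem 1, unless NP = RP. By (a), three parents cannot be reduced to two. By (b), the two exceptional vertices cannot be reduced to one. By (c), hardness requires very small partial correlations or ill-conditioning, so Theorem 1 should be read as a result about the large-sample limit. I do not know whether Theorem 3 holds under faithfulness alone.

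The algorithm maintains an ancestral set $\mathbf N$ containing $\mathbf Q=\mathbf R\cup\{u,v\}$. By faithfulness, the edges of $M(\mathbf N)$ are the non-zero off-diagonal entries of $(\Sigma_{\mathbf{NN}})^{-1}$.

**Definition: Visible Set**

Two vertices are *joined through* $\mathbf T$ if some path between them, possibly a single edge, has all its interior vertices in $\mathbf T$. A set $\mathbf T\subseteq\mathbf N\setminus\mathbf Q$ is *visible* if some $x,w\in\mathbf N\setminus\mathbf T$ are joined through $\mathbf T$ in $M(\mathbf N)$, yet have zero partial correlation given the rest of $\mathbf N\setminus\mathbf T$.

Visibility can be tested in polynomial time.

**Separator Algorithm**

**¶1** For all sets $\mathbf F,\mathbf I$ with $|\mathbf F|\le d+1$ and $|\mathbf I|\le d$, form the set of $x$ for which the column $\Sigma_{\mathbf Fx}$ is outside the column span of $\Sigma_{\mathbf{FI}}$. Call the intersections of these sets with the current $\mathbf N$ *candidates*. Start with $\mathbf N=\mathbf V$.

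**¶2** Look for a visible set among the candidates, and among the further sets specified in Lemma 9. If none is found, go to ¶4.

**¶3** Remove vertices from the visible set, one at a time, as long as some removal leaves it visible. Delete the resulting set from $\mathbf N$ and return to ¶2.

**¶4** If $u$ and $v$ are adjacent in $M(\mathbf N)$, report that there is no separator. Otherwise start from $\mathbf N\setminus\{u,v\}$, and discard vertices outside $\mathbf R$ as long as the set still separates $u$ from $v$ in $M(\mathbf N)$.

## §5 Proofs

### §5.1 Proof of Theorem 1

**Exact cover.** First turn $\varphi$ into a family of sets. There is an element for each variable $p$, each clause $c$, and each occurrence $(p,c)$. For each variable take two sets: $\{p\}$, and $p$ together with all its occurrences. For each clause $c$ and each assignment to its variables that satisfies it, take the set consisting of $c$ and the occurrences $(p,c)$ with $p$ true.

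Exact covers correspond one-to-one to satisfying assignments, with $\{p\}$ chosen when $p$ is true. The total size is $O(N)$, and each element lies in between one and seven sets.

**Variables.** Besides $A$ and $B$ there are the following.

* One variable $E$ for each element.
* For each set, of size $s$ say, a *ring* of $\max(3,s)$ variables in cyclic order. Each pair of neighbours gives two *arcs*, one forward and one backward. The $s$ elements of the set label $s$ distinct forward arcs.
* For each arc $e$, variables $X_e$ and $Y_e$, and a *switch* $C_e$.
* For each arc $e=(U,W)$, with label $E$, one *mask* for each pair other than $\{A,B\}$ in the set $\{U,W,E,X_e,Y_e,A,B\}$. List all the masks as $Z_1,\dots,Z_h$.

Here and below, terms involving $E$ are omitted for an unlabelled arc. The ring and element variables and all $X_e,Y_e$ are called *inner* variables.

**Parameters.** The free parameters are $\theta$ and $g$; $\alpha_x,\beta_x$ for each ring or element variable $x$; $\lambda_e,\mu_e,\gamma_e,q_e$ for each arc; and the mask coefficients introduced below. For $e=(U,W)$ with label $E$, put

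$$a_e=\alpha_W-\theta\alpha_U,\qquad b_e=\beta_W-\theta\beta_U,\qquad \nu_e=a_eb_e+\alpha_E\beta_E,$$

$$s_e=b_e/\lambda_e,\qquad t_e=s_e/\mu_e.$$

Define the forms

$$\begin{aligned}
\ell_e&=W-\theta U+a_eA+b_eB,\\
\ell_E&=E+\alpha_EA+\beta_EB,\\
k_e&=X_e-\lambda_e(W-\theta U)+s_eB,\\
k'_e&=Y_e-\mu_eX_e-(\beta_E/t_e)E+t_eB,\\
m_e&=C_e+\gamma_eY_e-(\nu_e/q_e)A+q_eB.
\end{aligned}$$

In the SEM $\mathcal L_0$, the form of a ring variable is $\ell_e$ for the forward arc $e$ entering it. The forms of $E,X_e,Y_e,C_e$ are $\ell_E,k_e,k'_e,m_e$. The form of $Z_j$ is $Z_j$ minus a combination, with free coefficients, of the two variables in its pair and (if $j>1$) $Z_{j-1}$. The form of $A$ is $A-gZ_h$, and that of $B$ is $B$. The in-degree is three, and the switches have no children.

Let $\delta=1/100$. Draw each $\beta_x$ from $[\delta^4,2\delta^4]$ and each other free parameter from $[\delta,2\delta]$, independently and uniformly among $4^n$ equally spaced values. Then

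$$0<a_e\le2\delta,\qquad .96\,\delta^4\le b_e\le2\delta^4,\qquad .48\,\delta^3\le s_e\le2\delta^3,\qquad .24\,\delta^2\le t_e\le2\delta^2.$$

So each form is its own variable plus at most three terms with coefficients of absolute value at most $2\delta$. Thus $\mathcal L_0$ satisfies (ii) and (iii). The reduction returns its covariance matrix $\Sigma$, which can be computed exactly in polynomial time.

For a set $J$ of arcs, marginalize out the switches $C_e$ with $e\notin J$. Since they have no children, this just deletes their forms. The $(A,B)$ entry of the resulting inverse covariance matrix is

$$\Phi_J=\sum_{e\text{ forward}}a_eb_e+\sum_E\alpha_E\beta_E-\sum_{e\in J}\nu_e .$$

Call $J$ a *solution* if on each ring it consists of precisely the forward arcs or precisely the backward arcs, and each element labels exactly one arc of $J$. Solutions correspond one-to-one to exact covers.

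**Lemma 1:** $\Phi_J$ is the zero polynomial if and only if $J$ is a solution.

**Proof:** For $e=(U,W)$,

$$a_eb_e=\alpha_W\beta_W-\theta(\alpha_U\beta_W+\alpha_W\beta_U)+\theta^2\alpha_U\beta_U.$$

Compare coefficients. The polynomial $\Phi_J$ is zero exactly when each ring variable is the head of one arc of $J$ and the tail of one, each pair of neighbours carries one arc of $J$, and each element labels one. These are the conditions for a solution. ∴

Let $\mathcal M$ be the undirected graph obtained by making a clique of the family of each mask, of $\{A,Z_h\}$, and of each set $\{C_e,Y_e,A,B\}$. By the choice of masks, every family of $\mathcal L_0$ is a clique of $\mathcal M$.

**Lemma 2:** If $J$ is a solution, then $\Sigma$ is also the covariance matrix of an SEM $\mathcal L_J$ satisfying (ii) and (iii), in which:

(1) every family is a clique of $\mathcal M$;

(2) the switches $C_e$ with $e\notin J$ have no children, and no other vertex has both $A$ and $B$ in its family;

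(3) for $e\in J$, the only possible child of $C_e$ is $Y_e$, whose parents lie in $\{C_e,A\}$.

**Proof:** Write $\tilde x=x+\alpha_xA+\beta_xB$, so that $\ell_e=\tilde W-\theta\tilde U$. Around a ring, the sum of the $\ell_e^2$ is the same in either direction. So we may give each ring variable the form $\ell_e$ of the arc of $J$ entering it.

Now consider forms $f_0,\dots,f_r$ whose $B$-coefficients make up a vector $c$ with $c_0>0$. Let $O$ be the rotation that takes $c/|c|$ to the first coordinate vector and fixes everything orthogonal to both. Applying $O$ to the list of forms preserves their sum of squares. The first form becomes $\sum_i c_if_i/|c|$, and the others no longer contain $B$. The operator norm of $O-I$ is at most the angle of rotation, hence at most $|(c_1,\dots,c_r)|/c_0$.

Apply this operation three times for each $e=(U,W)\in J$.

*Step 1.* Rotate the forms of $X_e$ and $W$. Because $\lambda_es_e=b_e$, the first becomes

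$$(s_eX_e+a_eb_eA+r_1^2B)/r_1,\qquad r_1^2=s_e^2+b_e^2.$$

The second involves only $W,U,X_e,A$.

*Step 2.* Rotate the current forms of $Y_e$, $X_e$ and $E$. Because $\mu_et_e=s_e$, the first becomes

$$(t_eY_e+\nu_eA+r_2^2B)/r_2,\qquad r_2^2=t_e^2+r_1^2+\beta_E^2.$$

The others involve only $X_e,Y_e,E,A$.

*Step 3.* Rotate the current forms of $C_e$ and $Y_e$. The $A$-coefficient of the first is proportional to $q_e(-\nu_e/q_e)+\nu_e=0$. So the first involves only $C_e,Y_e,B$, and the second only $C_e,Y_e,A$.

Since $J$ is a solution, different arcs of $J$ use disjoint lists of forms. Leave all other forms unchanged. This gives (1)–(3) and (ii).

The three rotations are within $2\delta$, $3\delta$ and $3\delta$ of the identity, so their product is within $8\delta$. It acts on at most five forms. Each form therefore moves by at most $8\sqrt5\,\delta(1+6\delta)<19\delta$ in the $\ell^1$ norm on coefficients, and ends within $25\delta=1/4$ of its own variable. Dividing by the coefficient of that variable gives (iii), and hence also invertibility. ∴

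It remains to exclude unintended zeros. For a triple $u,v,\mathbf S$, let $\mathcal M'$ be $\mathcal M$ with $\mathbf S$ and all switches other than $u,v$ deleted. The neighbours of a switch form a clique. So $u$ and $v$ are connected in $\mathcal M'$ if and only if $\mathbf S$ fails to separate them in $\mathcal M$.

**Lemma 3:** If some path from $u$ to $v$ in $\mathcal M'$ avoids the edge $AB$, then the minor of $K$ corresponding to $\rho_{uv.\mathbf S}$ is a non-zero rational function of the parameters.

**Proof:** Form a subgraph $\mathcal G'$ of the graph of $\mathcal L_0$ by keeping:

* all edges into masks and into $A$;
* the edges from $A$ to ring and element variables;
* the edges $W\to X_e\to Y_e\to C_e$ for each arc $e=(U,W)$;
* exactly one of $A\to C_e$ and $B\to C_e$ for each switch, namely the one on the given path if there is one.

The last choice is possible because a switch can only be an endpoint of the path.

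In $\mathcal G'$ every vertex except $B$ descends from $A$, and every non-switch is an ancestor of $A$. One of $u,v$ differs from $B$, so $\mathrm{An}(\{u,v\}\cup\mathbf S)$ contains every non-switch. Its moral graph then contains the given path. By the theorems of §1.2, the minor is non-zero for some SEM with graph $\mathcal G'$. After rescaling variables, we may take its error variances to be one.

This SEM is a limit of our systems of forms, once the parameters are allowed outside their sampling intervals. Set $\theta=0$ and every $\beta_E=0$. Give all ring variables $\beta_W=\xi$, and let $\xi\to0$. Then $b_e,s_e,t_e$ and $\nu_e=\alpha_W\xi$ are non-zero and tend to zero, while $\beta_E/t_e=0$. At a switch that keeps the parent $B$, hold $q_e$ at the required value. At a switch that keeps $A$, choose $q_e$ to hold $\nu_e/q_e$ at the required value, so that $q_e\to0$. Every other coefficient of $\mathcal G'$ is, up to sign, a separate free parameter.

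The minor is continuous in the coefficients of the forms, so it is not identically zero. ∴

After denominators are cleared, these minors have degree $O(n^2)$, and there are at most $n^22^n$ of them. A non-zero polynomial of degree $D$ vanishes at our random point with probability at most $D/4^n$ (Schwartz 1980). Hence, with probability $1-2^{-\Omega(n)}$, none of these minors vanishes, and $\Phi_J\neq0$ whenever $J$ is not a solution. Assume this from now on.

**Lemma 4:** If there is no solution, then $\mathcal L_0$ is faithful and $A,B$ are p-adjacent in it. If $J$ is the only solution, then $\mathcal L_J$ is faithful and $A,B$ are not p-adjacent in it. In that case every set d-separating them contains exactly the switches $C_e$ with $e\in J$.

**Proof:** If $\mathbf S$ separates $u$ from $v$ in $\mathcal M$, they are d-separated in both models, since all families are cliques of $\mathcal M$. So suppose that $\rho_{uv.\mathbf S}=0$ although $u,v$ are connected in $\mathcal M'$.

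By Lemma 3, $AB$ is a bridge of $\mathcal M'$ separating them, say with $u$ on the side of $A$. Neither $u$ nor $v$ is a switch, since a switch is adjacent to both $A$ and $B$. Given $\mathbf S$, the variables of $\mathcal M'$ have an inverse covariance matrix supported on $\mathcal M'$. Both ends of the bridge therefore screen off one side from the other, and

$$\rho_{uv.\mathbf S}=\rho_{uA.\mathbf S}\;\rho_{AB.\mathbf S}\;\rho_{Bv.\mathbf S},$$

where a correlation of a variable with itself is 1. The outer factors are non-zero by Lemma 3, so $\rho_{AB.\mathbf S}=0$.

The $(A,B)$ entry of that inverse covariance matrix is $\Phi_{J(\mathbf S)}$, where $J(\mathbf S)=\{e:C_e\in\mathbf S\}$. Because $AB$ is a bridge, marginalizing out the other variables leaves this entry unchanged. Hence $\Phi_{J(\mathbf S)}=0$, and $J(\mathbf S)$ is a solution. This proves the first assertion.

Now let $J$ be the only solution, so that $J(\mathbf S)=J$. Let $\mathbf N$ consist of all variables except the switches $C_e$ with $e\notin J$. It contains $u$, $v$ and $\mathbf S$. By Lemma 2 it is ancestral in $\mathcal L_J$, and $M(\mathbf N)$ is a subgraph of $\mathcal M$ without the edge $AB$. Deleting $\mathbf S$ from $M(\mathbf N)$ leaves a subgraph of $\mathcal M'$ without its bridge. So $u,v$ are d-separated given $\mathbf S$, and $\mathcal L_J$ is faithful.

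The set $\mathbf N\setminus\{A,B\}$ d-separates $A$ from $B$. Taking $\{u,v\}=\{A,B\}$ above gives the last assertion. ∴

**Lemma 5:** With probability $1-2^{-\Omega(n)}$, the model in Lemma 4 has no cancelling effects.

**Proof:** By (iii), the total effect of each variable on itself is at least $1/2$. It remains to treat the effect of $y$ on $x$ where $y$ has a child and $x\ne B$. Fix all parameters except $g$ and the mask coefficients; the rotations do not depend on these.

Let $\tau(y,x)$ denote the total effect when $g=0$. It is a polynomial of degree at most $n$ in the mask coefficients. The actual total effect is

$$\tau(y,x)+\frac{g\,\tau(y,Z_h)\,\tau(A,x)}{1-g\,\tau(A,Z_h)}.$$

By the bound of Schwartz, it suffices to show that $\tau(A,x)$ and $\tau(y,Z_h)$ are non-zero polynomials.

To find $\tau(A,x)$ for inner variables and switches, set $A=1$, $B=0$ and all their forms to zero. The answer depends only on the sum of the squares of these forms, so we may use $\mathcal L_0$. This gives

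$$W=-\alpha_W,\quad E=-\alpha_E,\quad X_e=-\lambda_ea_e,\quad Y_e<0,\quad C_e>0.$$

All are non-zero. Each mask has an inner parent with its own free coefficient, so $\tau(A,Z_j)$ is a non-zero polynomial too.

Similarly, $\tau(y,Z_h)$ is non-zero if $y$ is a mask, or if $y$ has a non-zero effect on some member of a mask's pair. If $y$ is $A$, $B$ or inner, it is itself such a member. If $y$ is a switch $C_e$ with a child, then $\tau(y,Y_e)\ne0$ by Lemma 2(3). ∴

Lemmas 2, 4 and 5 prove Theorem 1. ∴

**Proof of the Corollary:** An algorithm for (a) decides satisfiability of formulas with at most one satisfying assignment. So does an algorithm for (b). Indeed, when $J$ is the only solution, every triple $\langle A,C_e,B\rangle$ is unshielded by Lemmas 3 and 4. CCD makes it a collider exactly when $C_e$ is outside the separating set, that is, when $e\notin J$. We can therefore run the algorithm on each triple with a time limit and check whether the answers give a solution.

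A randomized polynomial time algorithm for such formulas implies NP = RP (Valiant and Vazirani 1986).

For the second claim, the sparsification lemma writes a 3-CNF formula on $m$ variables as a disjunction of $2^{\epsilon m}$ formulas on the same variables, each with $O_\epsilon(m)$ clauses (Impagliazzo, Paturi and Zane 2001). Each inherits the property of having at most one satisfying assignment. So time $2^{o(n)}$ for (a) or (b) would decide such formulas in time $O(2^{\epsilon m})$ for every $\epsilon>0$. By Calabro *et al.* (2008), the same would then hold for all 3-CNF formulas, contrary to the hypothesis. ∴

### §5.2 Proof of Theorem 2

As in Zhang, Shiragur and Uhler (2024), the plan is to find many alternatives to one graph such that each query exposes at most one of them.

Let $k\ge2$. Take *terminals* $H_{ij}$ for $0\le i,j\le k$, and call $\{H_{i0},\dots,H_{ik}\}$ *group* $i$. Put $A=H_{01}$ and $B=H_{02}$. For each unordered pair of indices $i,j$, possibly equal, build a *block* consisting of:

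* a *pair vertex* with parents $x,y$, for each pair $\{x,y\}\ne\{A,B\}$ of distinct terminals with $x$ in group $i$ and $y$ in group $j$;
* a directed cycle, each of whose vertices has exactly one further parent. These further parents are the pair vertices of the block and the members of $\{H_{ij},H_{ji}\}$, each used once.

Let $F_{ij}$ be the child of $H_{ij}$ on this cycle. For $0\in I\subseteq\{0,\dots,k\}$, complete the graph $\mathcal G_I$ by giving each $H_{ij}$ one parent. This parent is $H_{ii}$ if $i\in I$ and $j\notin I$, and $F_{ij}$ otherwise.

The in-degree is two and $n=O(k^4)$. The last step adds no new moral edge, so all these graphs have the same moral graph $M$. In it, every two terminals except $A,B$ are adjacent.

Let $\mathbf U_I$ consist of the groups indexed by $I$ and the blocks with both indices in $I$. It is ancestral. I claim that it is strongly connected, as is its complement when non-empty.

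Every terminal in group $i$ is an ancestor of the cycle of each block $\{i,l\}$. So, unless $i\in I$ and $j\notin I$, the cycle of block $\{i,j\}$ reaches that of block $\{i,l\}$ through $H_{ij}$. These moves link all cycles inside $\mathbf U_I$, and also all cycles outside it. Each terminal and pair vertex is both an ancestor and a descendant of cycles in its own part. This proves the claim.

The complement descends from $\mathbf U_I$, so the only non-empty ancestral sets are $\mathbf U_I$ and $\mathbf V$. In the graph $\mathcal G_*$ with $I=\{0,\dots,k\}$, d-separation is therefore separation in $M$.

A vertex outside $\mathbf U_I$ has at most one parent inside, and that parent is a terminal. Hence $M(\mathbf U_I)$ is the subgraph of $M$ induced on $\mathbf U_I$, and paths in $M$ leave $\mathbf U_I$ only at terminals.

Suppose a query $u,v,\mathbf S$ has different answers in $\mathcal G_I$ and $\mathcal G_*$. Then $\{u,v\}\cup\mathbf S\subseteq\mathbf U_I$, and some path from $u$ to $v$ avoids $\mathbf S$ in $M$, but none does so within $\mathbf U_I$. An excursion outside $\mathbf U_I$ can be replaced by an edge unless its ends are $A$ and $B$. In that case it can be replaced by $A-H-B$ for any other terminal $H\in\mathbf U_I\setminus\mathbf S$. So there is no such $H$, and $I=\{i:H_{ii}\in\mathbf S\}$. Each query thus distinguishes at most one $\mathcal G_I$ from $\mathcal G_*$.

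None of the $2^k-1$ graphs $\mathcal G_I\neq\mathcal G_*$ is equivalent to $\mathcal G_*$. The set $\mathbf U_I\setminus\{A,B\}$ d-separates $A$ from $B$ in $\mathcal G_I$, whereas $M$ has the path $A-H_{jj}-B$ for $j\notin I$.

If an algorithm makes at most $q$ queries on $\mathcal G_*$, then for some $I$ it makes a distinguishing query with probability at most $q/(2^k-1)$. Success on both graphs requires this probability to be at least $1/3$. ∴

### §5.3 Proof of Theorem 3

Fix an ancestral set $\mathbf N\supseteq\mathbf Q$, and take children and descendants within $\mathbf N$. Call a set *closed* if it contains the children of its members. By faithfulness, for $x,w\in\mathbf N\setminus\mathbf T$:

(∗) $x$ and $w$ have zero partial correlation given the rest of $\mathbf N\setminus\mathbf T$ if and only if they are not joined through $\mathbf T$ in $M(\mathrm{An}(\mathbf N\setminus\mathbf T))$.

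**Lemma 6:** For each $y\in\mathbf N$, $\mathrm{De}(y)$ is a candidate.

**Proof:** Let $\mathbf F$ be the family of $y$, and $f$ the coefficient vector of its form. As there are no cancelling effects, $f^{\top}\Sigma_{\mathbf Fx}=0$ exactly when $x$ is not a descendant of $y$. So the columns of the non-descendants span a space of dimension at most $d$ that contains no column of a descendant. Let $\mathbf I$ index a basis among these columns. ∴

**Lemma 7:** If $\mathbf T$ is visible and $z\in\mathbf T\cap\mathrm{An}(\mathbf N\setminus\mathbf T)$, then $\mathbf T\setminus\{z\}$ is visible. Hence ¶3 produces a non-empty closed set.

**Proof:** Removing $z$ from $\mathbf T$ does not change the moral graph in (∗). Take a pair $x,w$ witnessing visibility, and a path joining them through $\mathbf T$ in $M(\mathbf N)$. If the path avoids $z$, the same pair serves. Otherwise both $x,z$ and $z,w$ are joined through $\mathbf T\setminus\{z\}$ in $M(\mathbf N)$. They cannot both be so joined in the graph of (∗), and one of these pairs serves.

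A set with no such $z$ is closed, and the empty set is not visible. ∴

Two sets *touch* if they intersect or an edge of $M(\mathbf N)$ joins them. The *boundary* of a set consists of its neighbours in $M(\mathbf N)$ that lie outside it.

**Lemma 8:** Let $\mathbf T$ be an inclusion-minimal visible set. Either $\mathbf T=\mathrm{De}(y)$ for some $y$, or there are $x,w\notin\mathbf T$ with common children $y_1,\dots,y_m$, $m\ge2$, such that:

(1) $\mathbf T$ is the union of the sets $\mathbf D_i=\mathrm{De}(y_i)$, no two of which touch;

(2) the boundary of each $\mathbf D_i$ is a clique of $M(\mathbf N)$;

(3) $x,w$ are not adjacent in $M(\mathbf N\setminus\mathbf T)$.

**Proof:** By Lemma 7, $\mathbf T$ is closed. Let $\mathbf D_1,\dots,\mathbf D_m$ be the maximal sets of the form $\mathrm{De}(y)$ with $y\in\mathbf T$, and suppose $m\ge2$. Each is connected, closed and not visible, so (2) follows from (∗).

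Suppose $\mathbf D_i$ and $\mathbf D_j$ touch, with $i\ne j$. An edge between them lies in the family of a vertex belonging to both. So the closed set $\mathbf C=\mathbf D_i\cap\mathbf D_j$ is non-empty. By maximality it contains neither generating vertex.

Follow directed paths from the two generating vertices to one vertex of $\mathbf C$. Their last vertices outside $\mathbf C$ lie in $\mathbf D_i\setminus\mathbf D_j$ and $\mathbf D_j\setminus\mathbf D_i$, and are joined through $\mathbf C$. Any vertex whose family contains both lies in $\mathbf C$. So $\mathbf C$ is visible, contrary to minimality. Hence no two of the sets touch.

Let $x,w$ witness that $\mathbf T$ is visible. Then (3) holds. A path joining them through $\mathbf T$ has its interior in a single $\mathbf D_i$, so by (2) they are adjacent in $M(\mathbf N)$. Thus they have common children, all in $\mathbf T$. The descendants of these children form a visible set, which must be $\mathbf T$. So each $\mathbf D_i$ is generated by a common child. ∴

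**Lemma 9:** In each case of Theorem 3, a visible set can be found within the stated time if one exists.

**Proof:** Take a minimal visible set $\mathbf T$. By Lemma 6, testing the candidates covers the first alternative of Lemma 8. Assume the second, and try every pair $x,w$. Each proposed set is tested for visibility, so only the correct pair matters.

**Case (a).** Here the parents of $y_i$ are exactly $x$ and $w$. So $\mathbf D_i\setminus\{y_i\}$ is closed, and by minimality it is not visible. Each boundary vertex of $\mathbf D_i$ is joined to $y_i$ through this set. By (∗) it is adjacent to $y_i$ in the moral graph of what remains when the set is deleted. There $y_i$ has no children, so its only neighbours are $x$ and $w$. Thus each $\mathbf D_i$ is a component of $M(\mathbf N)-\{x,w\}$.

Let $\mathbf T'$ be the union of the components that contain no member of $\mathbf Q$ and no parent of $x$ or $w$. It is closed and contains $\mathbf T$, so it is visible by (3). The parents of a vertex form a clique, so at most two components contain a parent of $x$ or $w$. Trying all choices of at most two components finds $\mathbf T'$.

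**Case (b).** Here $m\le r$. Try all unions of at most $r$ candidates.

**Case (c).** Keep the non-empty candidates that are connected, avoid $\mathbf Q\cup\{x,w\}$, and have a clique as boundary. Join two of them if they touch.

The resulting graph is chordal. For suppose $\mathbf C_1,\dots,\mathbf C_l$ were a chordless cycle with $l\ge4$. Since $\mathbf C_2$ touches $\mathbf C_3$, it is not contained in $\mathbf C_1$. Being connected and touching $\mathbf C_1$, it meets the boundary of $\mathbf C_1$. So does $\mathbf C_l$. That boundary is a clique, so $\mathbf C_2$ touches $\mathbf C_l$, a contradiction.

Put $P=(\Sigma_{\mathbf{NN}})^{-1}$, and give each kept candidate $\mathbf C$ the weight $P_{x\mathbf C}(P_{\mathbf{CC}})^{-1}P_{\mathbf Cw}$. Marginalizing out pairwise non-touching candidates subtracts their total weight from the entry $P_{xw}$. By Lemma 8, some such collection has total weight $P_{xw}$. The union of any collection with this total is visible.

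By the eigenvalue bounds, the inverse of any principal submatrix of $\Sigma$ has diagonal entries at least 1 and all entries of absolute value at most $1/\eta$. So each weight has absolute value at most $2/\eta$. By the assumption on partial correlations, a total different from $P_{xw}$ differs from it by at least $\eta$.

Round each weight to the nearest multiple of $\eta/(4n)$. This changes each total by at most $\eta/8$. It therefore suffices to find a collection whose rounded total is within $\eta/8$ of $P_{xw}$, and there are only $O(n^2/\eta^2)$ possible rounded totals.

Use dynamic programming on a clique tree of the chordal graph, as Pferschy and Schauer (2009) do for knapsack problems. A collection uses at most one member of each clique. For each node of the tree and each such choice, record the totals attainable in its subtree, with one collection attaining each. This takes time polynomial in the input length and $1/\eta$. ∴

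To finish the proof, note that by Lemma 7 each pass through ¶3 leaves a smaller ancestral set containing $\mathbf Q$. So there are at most $n$ passes. By Lemma 9, no set is visible when ¶4 is reached. Hence, for $\mathbf R\subseteq\mathbf S\subseteq\mathbf N\setminus\{u,v\}$, the set $\mathbf S$ d-separates $u$ from $v$ exactly when it separates them in $M(\mathbf N)$.

If any $\mathbf S\supseteq\mathbf R$ d-separates them, then by the moral graph criterion so does $\mathbf S\cap\mathrm{An}(\mathbf Q)$, which lies in $\mathbf N$. So ¶4 decides existence correctly. Separation in an undirected graph is preserved by enlarging the separating set, so the set returned is inclusion-minimal. ∴
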